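# A short convergence proof for the gradient descent algorithm for generalized LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Kim and Kim (2004) bounded the error of their gradient descent algorithm for LASSO with $d$ constraints by $2d^2M/m$ after $m$ iterations. Their proof, like the usual proofs for Frank–Wolfe methods, builds a quadratic upper bound on the cost, derives a recurrence for the error, and solves the recurrence. We replace these three stages by one integral. Along each search segment, the graph of the derivative of the reciprocal error lies above a triangle whose area is the same at every iteration. This gives the theorem with its original assumptions and constant, and no lemma is needed. We also show that a term missing from the printed algorithm must be restored when $d\ge 2$.

**Keywords:** Convergence rate, Frank–Wolfe method, Gradient descent, LASSO, Line search

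## 1. Introduction

The LASSO of Tibshirani (1996) fits a model under a bound on the $L_1$ norm of its coefficients. Kim and Kim (2004) computed it by repeated line searches toward vertices of the constraint set, which is the method of Frank and Wolfe (1956). Kim, Kim and Kim (2004), henceforth KKK, allowed $d$ blocks of coefficients, each with its own constraint, and updated one block at a time. Their main theorem bounds the error after $m$ iterations by $2d^2M/m$, where $M$ does not depend explicitly on the number of inputs.

The proofs of such bounds known to us first compare the slope of the chosen direction with the current error. They then pass through three stages:

1. The Lipschitz condition is integrated to give a quadratic upper bound on the cost (the descent lemma).
2. This bound is minimized, or evaluated at a scheduled step size, to give a recurrence for the error.
3. The recurrence is solved.

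These stages are Lemma 2, Lemma 3 and the closing induction of KKK. Jaggi (2013), Pokutta (2023) and Richtárik and Tovmasyan (2026) also finish by induction, while Bansal and Gupta (2017) sum a weighted error. Lacoste-Julien et al. (2013) treat randomly chosen blocks.

The shortest way we know to carry out the third stage is to take reciprocals in the recurrence. See Nesterov (2004, Section 2.1.5) for gradient descent, and Braun et al. (2024, Lemma 1.3) and Pokutta (2026, Lemma 2.5) for Frank–Wolfe methods. That argument is the closest to ours.

In this paper we take the reciprocal *before* integrating. The current error then cancels from the integral, so neither the quadratic bound nor the nonlinear recurrence appears. The slope comparison and the reciprocal are borrowed from the works above, and differentiating a reciprocal is the familiar way to treat the inequality $h'\le -ch^2$. Our contribution is to apply it on the search segment itself.

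Sections 2 and 3 fix the problem and the algorithm. Section 4 contains the proof, and Section 5 concludes.

## 2. The set-up

The inputs are divided into $d$ blocks of sizes $p_1,\dots,p_d$. Let $\mathbf z^l_k\in R^n$ hold the $n$ observations of the $k$-th input of block $l$, multiplied by the $L_1$ bound of that block. Put

$$\mathcal S^l=\Big\{(w_1\mathbf z^l_1,\dots,w_{p_l}\mathbf z^l_{p_l}) : \sum_k|w_k|\le 1\Big\},\qquad \mathcal S=\mathcal S^1\times\dots\times\mathcal S^d .$$

This is the feasible set of problem (7) of KKK. Their displayed definition of $\mathcal S^l$ has an equality in the constraint, but the inequality is meant, since their algorithm starts at $\mathbf 0$.

The elements of $\mathcal S$ are matrices $\mathbf F=(\mathbf F^1,\dots,\mathbf F^d)$, with the entrywise inner product and its norm. The cost $C(\mathbf F)$ is the empirical risk. We use only that $C$ is convex and differentiable, with

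$$\|\nabla C(\mathbf G)-\nabla C(\mathbf H)\|\le L\|\mathbf G-\mathbf H\|,\qquad \mathbf G,\mathbf H\in\mathcal S. \tag{1}$$

Let $\hat{\mathbf F}$ minimize $C$ on the compact convex set $\mathcal S$, and let $\Delta C(\mathbf F)=C(\mathbf F)-C(\hat{\mathbf F})$. The constants of KKK are

$$M_1=L\sup_{\mathbf G,\mathbf H\in\mathcal S}\max_k\|\mathbf g_k-\mathbf h_k\|^2,\qquad M_2=\sup_{\mathbf F\in\mathcal S}\Delta C(\mathbf F),\qquad M=\max\{M_1,M_2\},$$

where $\mathbf g_k$ and $\mathbf h_k$ are the columns of $\mathbf G$ and $\mathbf H$.

A *move* at $\mathbf F\in\mathcal S$ is a matrix $\mathbf D$ which vanishes outside one block and satisfies $\mathbf F+\mathbf D\in\mathcal S$. Let $r=\max_{l,k}\|\mathbf z^l_k\|$. Then $M_1=4Lr^2$, and every matrix in $\mathcal S^l$ has norm at most $r$. So every move has norm at most $2r$, and

$$L\|\mathbf D\|^2\le M_1\le M. \tag{2}$$

## 3. The gradient descent algorithm

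The algorithm is given in Figure 1. Ties may be broken arbitrarily.

> 1. Set $\mathbf F_0=\mathbf 0$.
> 2. For $j=0,1,2,\dots$:
>
>    (a) Choose a move $\mathbf D$ at $\mathbf F_j$ with the smallest value of $\langle\nabla C(\mathbf F_j),\mathbf D\rangle$.
>
>    (b) Let $\mathbf F_{j+1}$ minimize $C$ on the segment $\{\mathbf F_j+\alpha\mathbf D:0\le\alpha\le1\}$.

Figure 1: The algorithm, written in terms of moves

A linear function on $\mathcal S^l$ attains its minimum at a matrix with one column $\pm\mathbf z^l_k$ and all other columns zero. Hence step (a) at $\mathbf F$ amounts to minimizing

$$\langle\nabla C(\mathbf F)^l_k,\gamma\mathbf z^l_k\rangle-\langle\nabla C(\mathbf F)^l,\mathbf F^l\rangle \tag{3}$$

over $l$, $k$ and $\gamma=\pm1$. This is the rule that KKK state in their Lemma 3 and use to prove their theorem. Their pseudocode omits the second term of (3). The omission does not affect the choice when $d=1$, but for $d\ge2$ it can prevent convergence.

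**Example 1.** *The second term of (3) is needed*

Let $n=d=2$, $p_1=p_2=1$, $\mathbf z^1_1=(1,0)'$ and $\mathbf z^2_1=(0,1)'$. With outputs $(3,1)$ and half the squared loss, the cost at coefficients $(u,v)\in[-1,1]^2$ is

$$\tfrac12(u-3)^2+\tfrac12(v-1)^2 .$$

The partial derivatives at $(0,0)$ are $(-3,-1)$, so the first iteration goes to $(1,0)$. There they are $(-2,-1)$. The first term of (3) alone selects the same vertex again, and the error stays at $1/2$ forever. The full rule selects the second block and reaches the optimum $(1,1)$.

## 4. Convergence Analysis

The outer inequality below is Theorem 1 of KKK.

**Theorem 1** *For every $m\ge1$,*

$$\Delta C(\mathbf F_m)\le\frac{2d^2M}{m+2d^2}\le\frac{2d^2M}{m}.$$

**Proof.** Write $h_j=\Delta C(\mathbf F_j)$. By step (b), $M\ge h_0\ge h_1\ge\cdots$, and we may assume $h_m>0$. Fix $j<m$, let $\mathbf D$ be the move chosen at $\mathbf F_j$, and put $\Phi(\alpha)=\Delta C(\mathbf F_j+\alpha\mathbf D)$. Thus $\Phi(0)=h_j$, and $\Phi\ge h_{j+1}>0$ on $[0,1]$.

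The matrix $\hat{\mathbf F}-\mathbf F_j$ is a sum of $d$ moves at $\mathbf F_j$, one for each block. Step (a) and convexity therefore give

$$d\,\Phi'(0)\le\langle\nabla C(\mathbf F_j),\hat{\mathbf F}-\mathbf F_j\rangle\le-h_j. \tag{4}$$

By the Cauchy–Schwarz inequality, (1) and (2), we have $\Phi'(\alpha)-\Phi'(0)\le L\alpha\|\mathbf D\|^2\le M\alpha$. Hence $-\Phi'(\alpha)\ge h_j/d-M\alpha$. This lower bound is nonnegative up to $a=h_j/(dM)\le1$. So $\Phi\le h_j$ on $[0,a]$, and

$$\frac1{h_{j+1}}-\frac1{h_j}\;\ge\;\frac1{\Phi(a)}-\frac1{\Phi(0)}\;=\;\int_0^a\frac{-\Phi'(\alpha)}{\Phi(\alpha)^2}\,\mathrm d\alpha\;\ge\;\int_0^a\frac{h_j/d-M\alpha}{h_j^2}\,\mathrm d\alpha\;=\;\frac1{2d^2M}. \tag{5}$$

Summing over $j<m$ and using $h_0\le M$, we get $1/h_m\ge 1/M+m/(2d^2M)$. ■

**Remark.** The last integral in (5) is the area of a triangle with base $h_j/(dM)$ and height $1/(dh_j)$. When the error falls, the base shrinks and the height grows by the same factor. Each iteration thus adds at least a fixed amount to the reciprocal error, which explains the rate $1/m$. The base and the height each supply one factor $d$, and the area formula supplies the factor $2$.

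**Remark.** Inequality (4) is the standard slope comparison, inequality (13) of KKK. Line (5) does the work of all three stages listed in Section 1. In the present setting, the classical reciprocal argument would first prove $\Phi(\alpha)\le h_j-\alpha h_j/d+M\alpha^2/2$. It would then minimize over $\alpha$ to get $h_{j+1}\le h_j-h_j^2/(2d^2M)$. Finally it would divide by $h_jh_{j+1}$ and use $h_j/h_{j+1}\ge1$. It reaches the same point $a$ and the same increment as (5), which needs none of these intermediate statements.

**Remark.** For (5), it is enough that $M\ge M_1$ and $h_0\le dM$. We may therefore replace $M$ by $\max\{M_1,h_0/d\}$. Summing then gives, from any starting point in $\mathcal S$,

$$\Delta C(\mathbf F_m)\le\frac{2d\,\max\{dM_1,\ \Delta C(\mathbf F_0)\}}{m+2d}.$$

This bound does not involve $M_2$. It has the form of the bound in expectation that Lacoste-Julien et al. (2013, Theorem 2) obtained for random blocks.

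## 5. Conclusions

We proved the convergence theorem of KKK for every number of blocks and every iteration, with its original assumptions and constant. The proof consists of the slope comparison (4) and the integral (5), and it quotes nothing beyond elementary calculus and the tangent inequality for convex functions. The ingredients are classical. The simplification comes from the order in which they are used, which removes both the descent lemma and the nonlinear recurrence.
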